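\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\Cond}{Cond}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Fit}{Fit}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
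\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\cI}{\mathcal I}
\newcommand{\cA}{\mathcal A}

\begin{document}

\title{\textbf{The Critical Condition Number in Robust Sparse Estimation of
High-dimensional Covariance Matrices}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse covariance estimators are given a condition number constraint because they are
inverted in portfolio selection and discriminant analysis. We determine how much
ill-conditioning a sample can resolve for these purposes. Let the $p\times p$ covariance
matrix have at most $s$ nonzero entries per row, in unknown positions, and condition number
at most $\kappa$. Up to logarithmic factors in $p$, the number of observations that is
necessary and sufficient for a nearly optimal portfolio is
\[
  \min\{\kappa^2s^2,\ s\sqrt{\kappa p},\ p\}.
\]
The outer terms are the guarantees of thresholding and of unstructured estimation. The
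middle term improves on both by a power of $p$, and we attain it with a new sparse
estimator that needs only bounded kurtosis. For $n\le p/24$ we obtain the whole risk curve.
Its transition is at the critical condition number
$\kappa_*\approx\max\{1,\sqrt n/s,n^2/(s^2p)\}$, beyond which the minimax portfolio
variance is about $\kappa/\kappa_*$ times the optimum. A single estimator, with condition
number of order at most $\kappa_*$, is optimal up to logarithms for all $\kappa$. In
contrast, the condition number constrained $L_1$ estimator based on the sample covariance
matrix can have diverging loss under every tuning while ours is consistent.
\end{abstract}

\section{Introduction}

When the dimension $p$ exceeds the sample size $n$, a covariance matrix can be estimated
only under a structural assumption, and sparsity is among the most studied. Thresholding is
consistent in spectral norm \citep{BL08,EK08}, and its rate $s\sqrt{\log p/n}$ is minimax
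for matrices with $s$ nonzero entries per row \citep{CZ12}. Eigenvalue constraints make the
estimate positive definite \citep{XMZ12,LWZ14}, and robust entrywise pilot estimators
extend the theory to heavy tails \citep{ABFL18}.

Many applications use the inverse of the estimate, which has motivated shrinkage
\citep{LW04} and condition number regularization \citep{WLKR13}. \citet{WM25} combined
these lines of work in the robust and well-conditioned sparse (RWS) estimator, an $L_1$
penalized fit whose condition number is capped at a level $\kappa_n$. They motivate the cap
by Markowitz portfolios and linear discriminant analysis, and they simulate true condition
numbers of order $10^4$ with $n=100$. Their statistical guarantee, however, is a Frobenius
norm bound in which $\kappa_n$ does not appear, and $\kappa_n$ is set by cross-validation
or by a rule of thumb. This leaves two questions. How well can these tasks be performed
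when the covariance matrix is sparse and ill-conditioned? And how large should $\kappa_n$
be?

We answer both, up to logarithmic factors in $p$. Entrywise error bounds allow condition
numbers up to about $\sqrt n/s$. We show that this is not the true limit when
$n\ll p\ll n^{3/2}/s$. The limit there is $n^2/(s^2p)$, provided this exceeds one. For
bounded $s$ and $p$ slightly larger than $n$, it is nearly the square of the entrywise
limit. In terms of sample size, for $s\le\sqrt p$ and without logarithms, our results read
\begin{center}
\begin{tabular}{l|ccc}
condition number & $\kappa\le (p/s^2)^{1/3}$ & $(p/s^2)^{1/3}\le\kappa\le p/s^2$
 & $\kappa\ge p/s^2$\\ \hline
optimal sample size & $\kappa^2s^2$ & $s\sqrt{\kappa p}$ & $p$
\end{tabular}
\end{center}
For example, at $\kappa=\sqrt p$ and bounded $s$, both classical guarantees require about
$p$ observations, while about $p^{3/4}$ are necessary and sufficient.

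The upper bound (Theorem~\ref{thm:upper}) holds for heavy-tailed data and for all plug-in
portfolios at once. The lower bound (Theorem~\ref{thm:lower}) holds for Gaussian data and
for the global minimum variance portfolio alone, however it is computed. The results are
information-theoretic: we do not claim that our estimator runs in polynomial time.

We write $\gamma_{\max}(A)$ and $\gamma_{\min}(A)$ for the extreme eigenvalues of a
symmetric matrix, $\Cond(A)$ for their ratio, and $\preceq$ for the semidefinite order. The
Euclidean and spectral norms are both denoted by $\|\cdot\|$, the Frobenius norm by
$\|\cdot\|_F$, and $\|w\|_B^2=w^\top Bw$. The vectors $e_i$ form the standard basis and
$\one$ is a vector of ones. A symmetric matrix is \emph{$s$-sparse} if each row has at most
$s$ nonzero entries. Throughout, $p\ge3$.

\section{The preconditioned sparse estimation method}

\subsection{Related works and motivation}

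Let $X$ be a random vector in $\RR^p$ with covariance matrix $\Sigma\succ0$, of which we
observe $n$ independent copies. Given a pilot estimator $S$, the RWS estimator is
\begin{equation}\label{eq:rws}
 \hS_{\rm RWS}=\argmin_{M\succeq0,\ \gamma_{\max}(M)\le\kappa_n\gamma_{\min}(M)}
 \ \frac12\|M-S\|_F^2+\lambda\sum_{i\ne j}|M_{ij}|.
\end{equation}

We measure accuracy by the consequences of inverting the estimate. The \emph{regret} of a
portfolio $w$ with $\one^\top w=1$ is its relative excess variance,
\[
 \cR(w,\Sigma)=(w^\top\Sigma w)(\one^\top\Sigma^{-1}\one)-1 .
\]
For a matrix estimate $A\succ0$ put
\[
 K(A,\Sigma)=\Cond(\Sigma^{-1/2}A\Sigma^{-1/2}),\qquad
 \cL(A,\Sigma)=\frac{(K(A,\Sigma)-1)^2}{4K(A,\Sigma)} .
\]
For any $\mu\ne0$, Kantorovich's inequality shows that the plug-in solution
$w=A^{-1}\mu/(\mu^\top A^{-1}\mu)$ satisfies
\begin{equation}\label{eq:kant}
 (w^\top\Sigma w)(\mu^\top\Sigma^{-1}\mu)-1\le\cL(A,\Sigma),
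\end{equation}
with equality for some $\mu$. Thus $\cL$ is the worst regret over all linear constraints.
The same quantity controls the error of linear discriminant analysis \citep{BL04}.

\citet{DG18} found optimal shrinkers for the loss $K$ in the spiked model. For sparse
matrices, the minimax results of \citet{CZ12}, and those of \citet{LL21} for portfolio
weights, treat eigenvalue bounds as constants. \citet{HKPZ22} allow ill-conditioning
without sparsity, and in that case obtain additive rather than relative guarantees.

Two bounds on $\cL$ follow from standard theory. Thresholding gives
$\cL\lesssim\kappa^2s^2\log p/n$ when this is small, and unstructured estimation gives
$\cL\lesssim p/n$ when $n$ is a large multiple of $p$. We know of no earlier bound for
$s$-sparse matrices that improves on their minimum.

No improvement is possible if all one knows is that the pilot has entrywise error at most
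$\lambda\asymp\sqrt{\log p/n}$, which is the assumption in \citet{ABFL18} and
\citet{WM25}. Indeed, let $\kappa\ge2$, $p>2s$, $s\lambda\le1/2$ and
$S=\diag(1,\kappa^{-1},\dots,\kappa^{-1})$. Obtain $\Sigma_1$ and $\Sigma_2$ by adding
$\lambda\one\one^\top$ on one or the other of two disjoint sets of $s$ coordinates,
excluding the first. Both matrices are compatible with the pilot $S$, and every $A$ has
\[
 K(A,\Sigma_1)K(A,\Sigma_2)\ge K(\Sigma_1,\Sigma_2)=(1+\kappa s\lambda)^2 .
\]
We therefore estimate the variances of certain dense linear combinations as well.

\subsection{The proposed method}

\begin{condition}\label{c:mom}
For a known $\nu\ge3$ and all $w\in\RR^p$,
$\E\{w^\top(X-\E X)\}^4\le\nu(w^\top\Sigma w)^2$.
\end{condition}

\begin{condition}\label{c:class}
$\Sigma$ belongs to
$\cU(s,\kappa)=\{\Sigma\succ0:\Sigma\text{ is $s$-sparse},\ \Cond(\Sigma)\le\kappa\}$.
\end{condition}

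Differences of disjoint pairs of observations, divided by $\sqrt2$, give
$\lfloor n/2\rfloor$ independent \emph{centered observations}. They have covariance
$\Sigma$ and satisfy Condition~\ref{c:mom}, since $(\nu+3)/2\le\nu$.

The basic step takes a batch of $N$ centered observations and a matrix $B\succ0$, which
plays the role of a rough guess for $\Sigma$. Let $\cW_k(B)$ be the set of linear
combinations of at most $k$ of the $2p$ vectors
\[
 e_1,\dots,e_p,\qquad B^{-1}e_1,\dots,B^{-1}e_p .
\]
This set is unchanged by rescaling $B$, and equals $\RR^p$ for $k\ge p$. For $1\le k\le p$
let $G_k$ be the smallest odd integer not below $C_0k\log(2ep/k)$, where $C_0$ is a large
absolute constant, and put
\[
 \eta_k=8\sqrt{\nu G_k/N}.
\]
Call $k$ \emph{admissible} if $\eta_k\le1/2$. For such $k$, form $G_k$ disjoint groups of
$\lfloor N/G_k\rfloor$ observations, and let $q_k(w)$ be the median of the group averages
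of $(w^\top x)^2$. Define $\Fit(B)$ to be any $s$-sparse $M\succ0$ such that
\begin{equation}\label{eq:fit}
 |q_k(w)-w^\top Mw|\le\eta_k\,w^\top Mw
 \quad\text{for all admissible $k$ and all }w\in\cW_k(B),
\end{equation}
or $I$ if there is none. These conditions are semialgebraic in $M$, $B$ and the data, so
the choice can be made measurably. Put
\[
 D_0(t)=\min\{t^2s^2\log p,\ s\sqrt{tp}\,\log p\},\qquad D(t)=\min\{D_0(t),p\}.
\]

\begin{lemma}\label{lem:step}
Suppose that Condition~\ref{c:mom} holds, $\Sigma$ is $s$-sparse, and $B\succ0$ is fixed.
Let $\Delta=\Fit(B)-\Sigma$. There is a constant $C_1\ge1$, depending only on $\nu$, such
that the following hold with probability at least $1-p^{-5}$.
\begin{enumerate}
\item[(a)] $|w^\top\Delta w|\le4\eta_k\,w^\top\Sigma w$ for all admissible $k$ and all
$w\in\cW_k(B)$.
\item[(b)] If $\Sigma\preceq B$, $\Cond(B)\le t$ and $N\ge C_1D(t)$, then
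$\|B^{-1/2}\Delta B^{-1/2}\|^2\le C_1D(t)/N$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:step}.\end{proof}

The term $s\sqrt{tp}$ arises as follows. The direction $w$ of largest relative error
$\varepsilon$ solves $w=\pm\varepsilon^{-1}B^{-1}\Delta w$, so it is a combination of the
columns of $B^{-1}\Delta$. These columns lie in $\cW_{2s}(B)$, and \eqref{eq:fit} forces
them to be short. Maurey's sampling argument \citep{Pi81} then approximates $w$ by a
combination of few columns, and \eqref{eq:fit} controls the error in that direction too.

\subsection{The preconditioning algorithm}

A good $B$ is built by lowering a ridge parameter geometrically. This device comes from
spectral sparsification \citep{LMP13,KLMMS17}, and a related recursion is used in private
covariance estimation \citep{KLSU19}. Let $C_2=1024\cdot48^2\,C_1$.

\begin{algo}\label{alg}
Each call of $\Fit$ uses a fresh batch of centered observations.
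\begin{enumerate}
\item If $n\ge C_2p$, return $\hS=\Fit(\Fit(I))$, with batches of size
$\lfloor n/4\rfloor$.
\item Otherwise, if $n<C_2D_0(1)$, return $\hS=I$.
\item Otherwise, let $J\ge0$ be the largest integer with $C_2D_0(4^J)\le n$, and set
$B_0=I$. For $j=0,\dots,J$, use a batch of size $N_j=\lfloor2^{j-J}n/8\rfloor$ to compute
\[
 M_j=\Fit(B_j),\qquad B_{j+1}=M_j+4^{-j-1}\|M_j\|\,I .
\]
Return $\hS=B_{J+1}$.
\end{enumerate}
\end{algo}

The algorithm uses $s$ and $\nu$, but not $\kappa$. To state its rate, define, for
logarithmic factors $\ell_1,\ell_2\ge1$,
\begin{equation}\label{eq:crit}
 \kappa_1=\sqrt{\frac{n}{s^2\ell_1}},\qquad \kappa_2=\frac{n^2}{s^2p\,\ell_2},\qquad
 \kappa_*=\max\{1,\kappa_1,\kappa_2\},
\end{equation}
and
\begin{equation}\label{eq:rate}
 \Psi=\begin{cases}
 \min\{(\kappa/\kappa_1)^2,\ (\kappa/\kappa_2)^{1/2}\}
 =n^{-1}\min\{\kappa^2s^2\ell_1,\ s\sqrt{\kappa p\,\ell_2}\}, & \kappa\le\kappa_*,\\[2pt]
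 \kappa/\kappa_*, & \kappa>\kappa_*.
 \end{cases}
\end{equation}

\begin{theorem}\label{thm:upper}
Suppose that Conditions~\ref{c:mom} and \ref{c:class} hold, and take $\ell_1=\log p$ and
$\ell_2=\log^2p$. The output $\hS$ of Algorithm~\ref{alg} is always positive definite and
$s$-sparse, and $\Cond(\hS)\le5\kappa_*$ if $n<C_2p$. With probability at least
$1-p^{-4}$,
\[
 \cL(\hS,\Sigma)\le\begin{cases}C\Psi,& n<C_2p,\\ C\min\{\Psi,p/n\},& n\ge C_2p,\end{cases}
\]
where $C$ depends only on $\nu$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\subsection{The minimax lower bound}

\begin{theorem}\label{thm:lower}
Let $p\ge200$, $s\ge6$ and $\kappa\ge2$, and take $\ell_1=\ell_2=\log(e+p/s^2)$. There is
an absolute constant $c>0$ such that, for every portfolio $\widehat w$ computed from $n$
independent $\mathcal N(0,\Sigma)$ observations, the following hold.
\begin{enumerate}
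\item[(a)] For some $\Sigma\in\cU(s,\kappa)$,
$\Pr\big(\cR(\widehat w,\Sigma)\ge c\min\{1,\Psi,p/n\}\big)\ge1/2$.
\item[(b)] If $n\le p/24$, then for some $\Sigma\in\cU(s,\kappa)$,
$\Pr\big(\cR(\widehat w,\Sigma)\ge c\Psi\big)\ge1/2$.
\end{enumerate}
By \eqref{eq:kant}, the same bounds hold for the loss $\cL$ of every positive definite
estimator.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The hard instances have one large block and about $p/m$ blocks of size $m$. Each block has
one direction of low variance, and weak links in random positions join the small blocks to
the large one. Increasing $m$ hides the links better but leaves fewer directions to learn.
The two effects give sample sizes $s^2\kappa m$ and $p/m$, which balance at
$s\sqrt{\kappa p}$.

\begin{remark}
If $s\le p^a$ for a fixed $a<1/2$, the values of $\Psi$ in the two theorems differ by a
factor $O(\log p)$. The factor is $O(\sqrt{\log p})$ when the upper one is at most $1$. No
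power of $\log\kappa$ is lost, and $\kappa$ may be arbitrarily large.
\end{remark}

\subsection{Extensions}

\emph{Precision matrices.} When $\min\{\Psi,p/n\}$ is below a small constant, it is also
the minimax rate, with the same logarithmic factors, for the loss
$\|\widehat\Omega-\Sigma^{-1}\|^2/\|\Sigma^{-1}\|^2$. In this case step~2 of the algorithm
is not used, and \eqref{eq:case1} and \eqref{eq:case3} give
$\pm(\hS-\Sigma)\preceq\epsilon\Sigma$ with
$\epsilon^2\le C\min\{\Psi,p/n\}\le1/4$. Hence
$\pm(\hS^{-1}-\Sigma^{-1})\preceq2\epsilon\Sigma^{-1}$. The lower bound is
\eqref{eq:ysep} with $\widehat y=\widehat\Omega\one$, since $\|\Sigma^{-1}\|\le1$ there.

\emph{Correlation matrices.} If $n\ge C\log p$, the bound $\cL\le C\Psi$ can be achieved
with $\kappa$ the condition number of the correlation matrix. Use half of the data to
compute $q_1(e_i)$, which lies in $[\Sigma_{ii}/2,3\Sigma_{ii}/2]$ for all $i$ on the event
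of Appendix~\ref{app:step}. After standardization the covariance matrix belongs to
$\cU(s,3\kappa)$. Run Algorithm~\ref{alg} on the other half and undo the standardization,
which does not change $\cL$.

\section{Comparison with the RWS estimator}

\subsection{Selection of tuning parameters}

Let $n\le p/24$. Theorems~\ref{thm:upper} and \ref{thm:lower} show that the cap
\[
 \kappa_n\asymp\kappa_*=\max\Big\{1,\ \sqrt{\frac n{s^2\log p}},\
 \frac{n^2}{s^2p\log^2p}\Big\}
\]
allows the minimax rate, up to logarithms, for every true condition number. A cap of
polynomially smaller order does not, because $K(A,\Sigma)\ge\Cond(\Sigma)/\Cond(A)$ for
every $A\succ0$. So the smallest adequate cap is determined by $n$, $p$ and $s$.

\subsection{An example}

The right cap does not make \eqref{eq:rws} optimal. The next result covers all tuning
parameters simultaneously, including those chosen by cross-validation or by an oracle.

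\begin{proposition}\label{prop:rws}
Let $p$ be even and let $\Sigma\in\cU(2,\kappa)$ be block diagonal with blocks
$\left(\begin{smallmatrix}1&\varrho\\ \varrho&1\end{smallmatrix}\right)$, where
$\varrho=(\kappa-1)/(\kappa+1)$. Suppose that $S\succeq0$ has rank at most $n$ and
$p/2\le\Tr S\le2p$. Then for all $\lambda\ge0$ and $\kappa_n\ge1$,
\[
 K(\hS_{\rm RWS},\Sigma)\ge\frac1{16}\min\Big\{\frac pn,\frac{\kappa}{\sqrt n}\Big\}^{1/2}.
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:rws}.\end{proof}

\begin{example}
Take this $\Sigma$ with $p\asymp n^{9/8}$ and $\kappa=n^{5/8}$, and Gaussian data. Let $S$
be the sample covariance matrix, which is the pilot that \citet{WM25} use for such data. It
meets the hypotheses with probability tending to one. Then
$\cL(\hS_{\rm RWS},\Sigma)\gtrsim n^{1/16}$ under every tuning, whereas
Algorithm~\ref{alg} has $\cL(\hS,\Sigma)\lesssim n^{-1/8}\log n$.
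\end{example}

\section{Concluding remark}

A sample can resolve a sparse covariance matrix up to condition number about
$\max\{1,\sqrt n/s,n^2/(s^2p)\}$ when $n\le p/24$, and the last term is out of reach of
entrywise error bounds. Several questions remain. We have not closed the logarithmic gap,
nor determined the size of losses exceeding a constant when $p/24<n<C_2p$. Our estimator
needs a bound on $s$ and bounded kurtosis in all directions, which is more than entrywise
pilots require. Most importantly, \eqref{eq:fit} involves a search over supports, and we do
not know whether the sample size $s\sqrt{\kappa p}$ is attainable in polynomial time.

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

\emph{Part (a).} We follow the Vapnik--Chervonenkis analysis of medians of means in
\citet{De20}, using two standard facts.
\begin{itemize}
\item If a class of events has shatter coefficient $\mathcal S$ on $G$ points, then its
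empirical frequencies in $G$ independent trials are uniformly within $1/4$ of the
probabilities, except with probability $8\mathcal Se^{-G/512}$
\citep[Theorem~12.5]{DGL96}.
\item A family of $m\ge k$ polynomials of degree at most $2$ in $k$ real variables has at
most $(16em/k)^k$ sign patterns, counting zero as a sign \citep{Wa68,GJ95}.
\end{itemize}
Fix an admissible $k$ and write $G=G_k$. Call a group \emph{bad for $w$} if its average of
$(w^\top x)^2$ differs from $w^\top\Sigma w$ by more than $\eta_kw^\top\Sigma w$. Groups
have size at least $N/(2G)$, so by Chebyshev's inequality this has probability at most
$2\nu G/(N\eta_k^2)=1/32$.

Once the $k$ spanning vectors are chosen, badness of a given group is determined by the
signs of two quadratic polynomials in the $k$ coefficients. Hence
$\mathcal S\le(2ep/k)^k(32eG/k)^k$. Since $G/k\ge C_0\log(2ep/k)$, we have
$\log\mathcal S\le G/1024$ for large $C_0$. Also $G\ge C_0\log(2ep)$, so
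$8e^{-G/1024}\le p^{-6}$ for large $C_0$.

By a union bound over $k$, with probability at least $1-p^{-5}$ fewer than half of the
groups are bad, for every admissible $k$ and every $w\in\cW_k(B)$. On this event $\Sigma$
satisfies \eqref{eq:fit}, and therefore so does $M=\Fit(B)$. For $w\ne0$ in $\cW_k(B)$, the
ratio $w^\top Mw/w^\top\Sigma w$ then lies between $(1-\eta_k)/(1+\eta_k)$ and its
reciprocal. This gives (a).

\emph{Part (b).} The rest is deterministic. With $c_1=384\nu C_0$ we have
$\eta_k^2\le c_1\min\{k\log p,p\}/N$. Set
\[
 C_1=640c_1,\qquad \omega^2=c_1\log p/N,\qquad \beta=\gamma_{\max}(B),\qquad
 \varepsilon=\|B^{-1/2}\Delta B^{-1/2}\| .
\]
Let $k\ge1$ be any integer with $k\omega^2\le1/4$. Part (a) at level $\min\{k,p\}$ and
$\Sigma\preceq B$ give
\begin{equation}\label{eq:test}
 |w^\top\Delta w|\le4\sqrt k\,\omega\,\|w\|_B^2\qquad\text{for all }w\in\cW_k(B).
\end{equation}

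If $D(t)=p$, then $k=p$ is admissible and $\varepsilon^2\le16\eta_p^2\le16c_1p/N$.

If $D(t)=t^2s^2\log p$, apply \eqref{eq:test} with $k=2$ to $e_i\pm e_j$. This gives
$|\Delta_{ij}|\le4\sqrt2\,\omega\beta$. As $\Delta$ is $2s$-sparse,
$\|\Delta\|\le12s\omega\beta$, and so $\varepsilon^2\le144t^2s^2\omega^2$.

It remains to treat $D(t)=s\sqrt{tp}\log p$. Put
$\xi=s\sqrt{tp}\,\omega^2=c_1D(t)/N\le1/640$. We must show $\varepsilon^2\le640\xi$.
Suppose instead that $\varepsilon^2>640\xi$.

\emph{Step 1: the columns are short.} The vector $g_i=B^{-1}\Delta e_i$ lies in
$\cW_{2s}(B)$, so the span of $e_i$ and $g_i$ lies in $\cW_{3s}(B)$. We have
$3s\omega^2\le3\xi\le1/4$. Polarizing \eqref{eq:test} on this span gives
\[
 \|g_i\|_B^2=e_i^\top\Delta g_i\le4\sqrt{3s}\,\omega\,\|e_i\|_B\|g_i\|_B ,
\]
and hence $\|g_i\|_B^2\le48s\omega^2\beta$.

\emph{Step 2: the worst direction has a short expansion.} Choose $w$ and
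$\sigma\in\{-1,1\}$ with $\|w\|_B=1$ and $\Delta w=\sigma\varepsilon Bw$. Then
\[
 w=\frac\sigma\varepsilon\sum_iw_ig_i,\qquad
 \|w\|_1^2\le p\|w\|^2\le\frac p{\gamma_{\min}(B)} .
\]
Let $V$ equal $\sigma\varepsilon^{-1}\|w\|_1\sign(w_i)g_i$ with probability
$|w_i|/\|w\|_1$. Then $\E V=w$ and
\[
 \|V\|_B^2\le a:=48s\omega^2tp/\varepsilon^2 .
\]
In particular $a\ge1$. The average of $m=\lceil64a\rceil\le65a$ independent copies of $V$
has mean squared $B$-distance at most $1/64$ from $w$. So there is
$w'\in\cW_{2sm}(B)$ with $\|w'-w\|_B\le1/8$. Since $\|w'\|_B^2\le81/64$,
\begin{equation}\label{eq:witness}
 |w'^\top\Delta w'|\ge\varepsilon\Big(1-\frac28-\frac1{64}\Big)
 >\frac\varepsilon2\|w'\|_B^2 .
\end{equation}

\emph{Step 3: this direction has been tested.} For $k=2sm$ we have
\[
 k\omega^2\le130sa\omega^2=6240\,\xi^2/\varepsilon^2<10\xi\le1/4 .
\]
Thus \eqref{eq:test} applies to $w'$. With \eqref{eq:witness} it gives
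$\varepsilon<8\sqrt{10\xi}$, a contradiction. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Positive definiteness and sparsity hold by construction. We use
\[
 D_0(t/4)\le D_0(t)/2,\qquad D_0(ut)\le u^2D_0(t)\ \ (u\ge1),\qquad
 \frac{D_0(t)}n=\min\{(t/\kappa_1)^2,(t/\kappa_2)^{1/2}\},
\]
and the consequence
\begin{equation}\label{eq:bias}
 (\kappa/\kappa_*)^2\le D_0(\kappa)/n=\Psi\qquad\text{if }\kappa\le\kappa_* .
\end{equation}
We also use $\cL\le\min\{(K-1)^2,K-1\}$, and $(1+x)/(1-x)\le1+4x$ for $0\le x\le1/2$.

In step~3 of the algorithm the batch sizes sum to at most $n/4$, and
$2^J\le D_0(4^J)\le n/C_2<p$. So there are enough observations, and $\Fit$ is called at
most $p$ times. Apply Lemma~\ref{lem:step} to each call, conditionally on the earlier
batches. All its conclusions hold together with probability at least $1-p^{-4}$, and we
work on this event.

\emph{Output of step 1.} Each batch has size at least $n/8$, so $4\eta_p\le1/2$. By
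Lemma~\ref{lem:step}(a), $B=2\Fit(I)$ satisfies $\Sigma\preceq B\preceq3\Sigma$. Part (b)
with $t=3\kappa$ gives
\begin{equation}\label{eq:case1}
 \pm(\hS-\Sigma)\preceq3\varepsilon\Sigma,\qquad
 \varepsilon^2=8C_1D(3\kappa)/n\le8C_1/C_2 .
\end{equation}
Hence $\cL\le CD(\kappa)/n$. Finally $D(\kappa)/n\le\min\{\Psi,p/n\}$. This follows from
\eqref{eq:bias} if $\kappa\le\kappa_*$, and from $\Psi>1\ge p/n$ otherwise.

\emph{Output of step 2.} The inequality $D_0(1)/n>1/C_2$ implies $\kappa_*\le C_2^2$. By
\eqref{eq:rate} and \eqref{eq:bias}, $\Psi\ge\kappa/C_2^4$, while
$\cL(I,\Sigma)\le\kappa$.

\emph{Output of step 3.} The definition of $J$ gives $4^J\le\kappa_*\le C_2^2\,4^{J+1}$. In
particular $\Cond(\hS)\le1+4^{J+1}\le5\kappa_*$ for every sample.

Let $\gamma=\|\Sigma\|$ and $\Sigma_j=\Sigma+4^{-j}\gamma I$. Rescaling does not affect
$\Fit$, so we may take $B_0=\gamma I$. We show by induction that
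\[
 \tfrac12\Sigma_j\preceq B_j\preceq2\Sigma_j .
\]
This is clear for $j=0$. If it holds for some $j\le J$, then $\Sigma\preceq2B_j$ and
$\Cond(B_j)\le4\Cond(\Sigma_j)\le8\min\{\kappa,4^j\}$. Moreover
$N_j\ge2^{j-J}n/16\ge C_2D_0(4^j)/16$, so
\[
 \varepsilon_j^2:=\frac{64C_1D_0(\min\{\kappa,4^j\})}{N_j}\le\frac{1024C_1}{C_2}
 =\frac1{48^2}.
\]
Lemma~\ref{lem:step}(b) with $B=2B_j$ yields
\[
 \pm(M_j-\Sigma)\preceq2\varepsilon_jB_j\preceq4\varepsilon_j\Sigma_j
 \preceq16\varepsilon_j\Sigma_{j+1},\qquad
 \big|\|M_j\|-\gamma\big|\le8\varepsilon_j\gamma .
\]
Therefore $\pm(B_{j+1}-\Sigma_{j+1})\preceq24\varepsilon_j\Sigma_{j+1}$, which completes
the induction.

Put $\tau=\kappa/4^{J+1}\le C_2^2\kappa/\kappa_*$. Since
$\Sigma\preceq\Sigma_{J+1}\preceq(1+\tau)\Sigma$, we obtain
\begin{equation}\label{eq:case3}
 (1-24\varepsilon_J)\Sigma\preceq\hS\preceq(1+24\varepsilon_J)(1+\tau)\Sigma .
\end{equation}
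Thus $K-1\le3\tau+96\varepsilon_J$. If $\kappa>\kappa_*$, this is at most
$C\kappa/\kappa_*$. If $\kappa\le\kappa_*$, then $\tau^2\le C\Psi$ by \eqref{eq:bias}, and
$\varepsilon_J^2\le1024C_1D_0(\kappa)/n=1024C_1\Psi$. In both cases $\cL\le C\Psi$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

All constants in this section are absolute, including those implied by $\gtrsim$. We write
$\cI$ for mutual information and $\ell=\log(e+p/s^2)$.

\subsection{The prior}

Let $P_k=\one\one^\top/k$ on $\RR^k$. There is a constant $g\in(0,1]$ such that for every
$k\ge1$ some $5$-sparse matrix $L_k$ satisfies
\[
 g(I-P_k)\preceq L_k\preceq I-P_k .
\]
Indeed, for all large $k$ there is a $4$-regular multigraph on $k$ vertices whose second
adjacency eigenvalue is at most $3.5$ \citep{Fr08}. Take its Laplacian divided by $8$, and
use a path for each of the finitely many remaining $k$.

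Set
\[
 d=\min\{s-5,\lfloor\sqrt p/8\rfloor\},\qquad Q=p/d^2,\qquad b=g\kappa/4 .
\]
Then $d\ge1$, $Q\ge64$ and $\ell\le2\log Q$. Also $d\ge s/6$ or $d\ge\sqrt p/16$. We will
choose an integer $m\ge1$ and a number $\theta>0$ with
\begin{equation}\label{eq:par}
 m^3\le Q,\qquad \theta\le\frac b{16},\qquad m(1+\theta)\le\kappa,\qquad
 \frac{n\theta^2}{1+\theta}\le\frac{g^2d^2\kappa m\ell}{384}.
\end{equation}
Let $r=\lfloor p/(3m)\rfloor$. Since $p\ge200$, we have $r\ge8$, $p/6\le rm\le p/3$ and
$dm\le\sqrt p\le p/3$.

Divide the coordinates into a \emph{hub} of size $p_0=p-rm$ and $r$ \emph{blocks} of size
$m$. Give each block coordinate $d$ \emph{ports}, and let $j(o)$ be the coordinate that
owns port $o$. A \emph{wiring} $\pi$ maps ports to hub coordinates, is injective on the
$dm$ ports of each block, and uses each hub coordinate at most $d$ times. Wirings exist:
list the ports block by block and assign them cyclically.

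Draw $\pi$ uniformly among all wirings, and independently draw $z$ uniformly from
$[-1,1]^r$. With $\delta=\theta/d$ and $L=\diag(L_{p_0},L_m,\dots,L_m)$, define
\[
 E_a=\delta\sum_{o\text{ in block }a}(z_ae_{\pi(o)}-e_{j(o)})(z_ae_{\pi(o)}-e_{j(o)})^\top,
 \qquad E=\sum_{a=1}^rE_a,
\]
\[
 A=I+\frac\kappa4L,\qquad \Sigma=A+E .
\]
Each coordinate occurs in at most $d$ terms of $E$, so $0\preceq E\preceq2\theta I$. Hence
$\Sigma$ is $(5+d)$-sparse and $I\preceq\Sigma\preceq(1+\kappa/4+\kappa/32)I$. Thus
$\Sigma\in\cU(s,\kappa)$. The vector $w_z$, equal to $1$ on the hub and to $z_a$ on block
$a$, satisfies $Lw_z=Ew_z=0$.

\subsection{The links are hidden}

Put $\tau=1$ if $\theta\le1$ and $\tau=0$ otherwise, so that
$\tau+\theta\ge(1+\theta)/2$. Let $\Sigma^{(\tau)}=\tau I+\kappa L/4+E$. Let $v$ be the
unit vector that is positive and constant on the hub and zero elsewhere.

\begin{lemma}\label{lem:info}
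Let $O_0$ consist of the projections onto $v^\perp$ of $n$ independent
$\mathcal N(0,\Sigma^{(\tau)})$ vectors. Under \eqref{eq:par}, $\cI(z;O_0)\le3r$.
\end{lemma}

\begin{proof}
As in \citet{CZ12}, we reveal all but one part of a random support and mix over the
remaining part.

Adding independent $\mathcal N(0,b\,vv^\top)$ noise to each observation does not change
$O_0$. Call the resulting sample $\widetilde X$. Let $z_{-a}$ and $\pi_{-a}$ denote the
parameters of the blocks other than $a$. Since $z_a$ is independent of them, the chain rule
gives
\[
 \cI(z;O_0)\le\sum_a\cI(z_a;\widetilde X\mid z_{-a},\pi_{-a}).
\]
Fix $a$ and $(z_{-a},\pi_{-a})$. Let $C_a$ be $E_a$ plus the block diagonal matrix equal to
$bI$ on the hub, to $\tau I+b(I-P_m)$ on block $a$, and to zero elsewhere. The matrix
$\Sigma^{(\tau)}+b\,vv^\top-C_a$ is positive semidefinite and does not depend on
$(z_a,\pi_a)$. By data processing, we may replace $\widetilde X$ by $n$ independent copies
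of $(Y,y)\sim\mathcal N(0,C_a)$, where $Y$ is the hub part and $y$ is the part in block
$a$.

The covariance matrix of $y$ is always $H=(\tau+\theta)I+b(I-P_m)$. Take the reference law
under which $Y\sim\mathcal N(0,bI)$ and $y\sim\mathcal N(0,H)$ are independent, and write
$\E_0$ for expectation under $n$ copies of it. Fix $z_a$. Let $\Lambda$ and $\Lambda'$ be
the likelihood ratios for two conditionally independent draws $\pi_a$ and $\pi_a'$. Mutual
information is at most the average Kullback--Leibler divergence to any reference law. By
Jensen's inequality it therefore suffices to prove
\begin{equation}\label{eq:chi}
 \log\E_{\pi_a,\pi_a'}\E_0(\Lambda\Lambda')\le3 .
\end{equation}

Let $T$ be the intersection of the images of $\pi_a$ and $\pi_a'$. Each likelihood ratio
depends only on $y$ and on the hub coordinates in its own image. Under the reference law
the two are thus conditionally independent given the copies of $(Y_T,y)$. Consequently
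\[
 \E_0(\Lambda\Lambda')=\E_0(\Lambda_T\Lambda_T')
 \le\big(\E_0\Lambda_T^2\ \E_0\Lambda_T'^2\big)^{1/2},
\]
where $\Lambda_T$ and $\Lambda_T'$ are the likelihood ratios of the marginals of $(Y_T,y)$.

After whitening by the reference covariance, the first marginal has covariance $I+F$, where
\[
 F=\begin{pmatrix}\delta z_a^2b^{-1}I&-\delta z_ab^{-1/2}GH^{-1/2}\\
 -\delta z_ab^{-1/2}H^{-1/2}G^\top&0\end{pmatrix}.
\]
Here $G$ is a $|T|\times m$ zero--one matrix with one $1$ per row and at most $d$ per
column. Since $\|G\|^2\le d$ and $H\succeq\theta I$, we have
$\|F\|\le\theta/b+\sqrt{\theta/b}\le1/2$. A Gaussian integral gives
\[
 \E_0\Lambda_T^2=\det(I-F^2)^{-n/2}\le\exp(n\|F\|_F^2).
\]
Now $(H^{-1})_{jj}\le2/\{m(1+\theta)\}+1/b$, and $1/b\le4/\{gm(1+\theta)\}$ by
\eqref{eq:par}. So
\[
 n\|F\|_F^2\le n|T|\,\frac{\delta^2}b\Big(\frac3b+\frac4{m(1+\theta)}\Big)
 \le|T|\,\frac{64n\theta^2}{g^2d^2\kappa m(1+\theta)}\le|T|\,\frac\ell6
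 \le|T|\log Q^{1/3}.
\]
The same holds for $\Lambda_T'$. Hence $\E_0(\Lambda\Lambda')\le Q^{|T|/3}$.

Given $\pi_{-a}$, the image of $\pi_a$ is a uniform $dm$-subset of the hub coordinates that
the other blocks use fewer than $d$ times. There are at least $p_0-rm\ge p/3$ of these. So
$|T|$ is hypergeometric with mean at most $3d^2m^2/p=3m^2/Q$. Its moment generating
function is at most that of the corresponding binomial law \citep[Theorem~4]{Ho63}. Thus
$\log\E Q^{|T|/3}\le3m^2Q^{-2/3}\le3$, which proves \eqref{eq:chi}.
\end{proof}

\begin{lemma}\label{lem:fano}
Assume \eqref{eq:par}, and assume either \emph{(i)} $\theta\le1$ and $n\theta^2\le r$, or
\emph{(ii)} $\theta>1$ and $n\le r/4$. Let $V\subset\RR^r$ be a subspace of dimension at
most $2$ computed from $n$ independent $\mathcal N(0,\Sigma)$ observations. With
$c_0=e^{-56}$,
\[
 \Pr\{\dist(z,V)^2>c_0r\}\ge1/2 .
\]
\end{lemma}

\begin{proof}
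In each case we find a random element $O$ with $\cI(z;O)\le5r$, and a subspace
$U=U(O)\subset\RR^r$ of dimension at most $r/4$, such that the sample is a function of $O$
and of the projection $\Pi_Uz$.

In case (i), let $O$ be the whole sample and $U=\{0\}$. Beyond $O_0$, it contains the
values $v^\top X$. Given $(z,\pi)$ and the projection of $X$ onto $v^\perp$, the variable
$v^\top X$ is normal with variance $1/(v^\top\Sigma^{-1}v)$. Its expected divergence from
$\mathcal N(0,1)$ is
\[
 \tfrac12\{v^\top\Sigma v-1+\log(v^\top\Sigma^{-1}v)\}
 \le\tfrac12v^\top\{(I+E')+(I+E')^{-1}-2I\}v\le\tfrac12\|E'\|^2\le2\theta^2 .
\]
Here $E'=A^{-1/2}EA^{-1/2}\succeq0$, and we used $Av=v$. By the chain rule and
Lemma~\ref{lem:info}, $\cI(z;O)\le3r+2n\theta^2\le5r$.

In case (ii), write each observation as $X^\circ+\zeta$, where
$X^\circ\sim\mathcal N(0,\Sigma^{(0)})$ and $\zeta\sim\mathcal N(0,I)$ is independent
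noise. Let $O$ consist of $O_0$ and the $n$ noise vectors, so that $\cI(z;O)\le3r$. Almost
surely $w_z^\top X^\circ=0$, that is,
\[
 \sqrt{p_0}\;v^\top X^\circ=-\sum_az_a\sum_{j\text{ in block }a}X^\circ_j .
\]
The block sums are functions of $O_0$. Take $U$ to be the span of the $n$ vectors of block
sums.

Now regard $\cA=\{\dist(z,V)^2\le c_0r\}$ as a set of pairs $(z,O)$, and let $\Pr_\otimes$
be the product of their marginal laws. Fix $O$. The density of $z$ is at most $e^r$ times
the standard Gaussian density. For a standard Gaussian $z$, the subspace $V$ is fixed once
$\Pi_Uz$ is given. Then $\dist(z,U+V)^2$ is conditionally $\chi^2$ with at least
$3r/4-2\ge r/2$ degrees of freedom. Chernoff's bound gives
\[
 {\Pr}_\otimes(\cA)\le e^r\cdot e^r(1+2/c_0)^{-r/4}\le e^{-12r}.
\]
Fano's inequality, in the form
$\Pr(\cA)\log\{1/\Pr_\otimes(\cA)\}\le\cI(z;O)+\log2$, now yields $\Pr(\cA)\le1/2$.
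\end{proof}

\subsection{From hidden links to regret}

For $f\in\RR^p$ let $\bar f\in\RR^r$ be its vector of block averages, so that
$m\|\bar f\|^2\le\|f\|^2$. Write $w=\widehat w$ and $V=\mathrm{span}(\one,\bar w)$. Suppose
that $\dist(z,V)^2>c_0r$. We claim that
\begin{equation}\label{eq:regret}
 \cR(w,\Sigma)\ge\begin{cases}c_0\theta^2/24,&\theta\le\theta_0:=\sqrt{c_0/6}\,/8,\\
 c_0\theta/1296,&\theta\ge\theta_1:=1296/c_0 .\end{cases}
\end{equation}

\emph{Small $\theta$.} Let $y^*=\Sigma^{-1}\one$. The matrix $A$ fixes $\one$ and the
indicator of every block. From
\[
 \Sigma^{-1}=A^{-1}-A^{-1}EA^{-1}+A^{-1}E\Sigma^{-1}EA^{-1}
\]
we get $y^*=\one-A^{-1}E\one+f$ with $\|f\|\le4\theta^2\sqrt p$. The average of
$A^{-1}E\one$ over block $a$ is $\theta(1-z_a)$. Hence
$\bar y^*=(1-\theta)\one+\theta z+\bar f$. Every $\widehat y$ whose vector of block
averages lies in $V$ therefore satisfies
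\begin{equation}\label{eq:ysep}
 \|\widehat y-\Sigma^{-1}\one\|\ge\theta\sqrt m\,\dist(z,V)-4\theta^2\sqrt p
 \ge\theta\sqrt{c_0p/24}.
\end{equation}
Take $\widehat y=(\one^\top y^*)w$. Expanding the square shows that
$\cR(w,\Sigma)=\|\widehat y-y^*\|_\Sigma^2/(\one^\top y^*)$. Since $\Sigma\succeq I$ and
$\one^\top y^*\le p$, the first bound follows.

\emph{Large $\theta$.} Let $\alpha$ be the average of $w$ over the hub. Let $w^\circ$ equal
$\alpha$ on the hub and $\bar w_a$ on block $a$. Then
$b\|w-w^\circ\|^2\le w^\top\Sigma w$, so
\[
 \theta m\|\alpha z-\bar w\|^2=w^{\circ\top}Ew^\circ
 \le2w^\top Ew+4\theta\|w-w^\circ\|^2\le3w^\top\Sigma w .
\]
If $|\alpha|\ge1/(2p)$, then $m\|\alpha z-\bar w\|^2\ge\alpha^2c_0rm\ge c_0/(24p)$. If
$|\alpha|<1/(2p)$, then
\[
 1=\one^\top w=\alpha\,\one^\top w_z+m\sum_a(\bar w_a-\alpha z_a)
 \le\tfrac12+\sqrt{rm}\,\sqrt m\,\|\alpha z-\bar w\| ,
\]
which gives $m\|\alpha z-\bar w\|^2\ge3/(4p)$. In both cases
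$w^\top\Sigma w\ge c_0\theta/(72p)$. On the other hand,
\[
 \one^\top\Sigma^{-1}\one\ge\frac{(\one^\top w_z)^2}{w_z^\top\Sigma w_z}
 \ge\frac{(p/3)^2}p=\frac p9 .
\]
So $\cR(w,\Sigma)\ge c_0\theta/648-1$, and the second bound follows.

\subsection{Choice of the parameters}

By Lemma~\ref{lem:fano}, \eqref{eq:regret} holds with probability at least $1/2$ under the
prior, and hence for some fixed $\Sigma$, provided that $m$ and $\theta$ meet the
hypotheses. We use $\max\{1,\lfloor x\rfloor\}\ge x/2$.

\emph{Part (a).} Let $D_*=\min\{\kappa^2s^2\ell,\ s\sqrt{\kappa p\ell},\ p\}$ and
\[
 m=\max\Big\{1,\Big\lfloor\min\big\{\kappa/2,\sqrt{Q/(\kappa\ell)}\big\}\Big\rfloor\Big\}.
\]
Then $m\le\kappa/2$ and $m^3\le Q$. Since $r\ge p/(6m)$,
\[
 \min\{r,\ d^2\kappa m\ell\}\gtrsim\min\{p,\ d\sqrt{\kappa p\ell},\ d^2\kappa^2\ell\}
 \gtrsim D_* .
\]
The last step is clear if $d\ge s/6$. If $d\ge\sqrt p/16$, all three terms are
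$\gtrsim p$. Take $\theta^2=c'\min\{1,D_*/n\}$ with $c'$ small. Then \eqref{eq:par},
hypothesis (i) of Lemma~\ref{lem:fano} and $\theta\le\theta_0$ all hold. As
$\min\{1,D_*/n\}=\min\{1,\Psi,p/n\}$, part (a) follows.

\emph{Part (b).} Let $n\le p/24$ and $\theta=c''\Psi$, with $c''\le1$ a small constant. If
$\theta<\theta_1$, then $\Psi$ is bounded by a constant and part (a) suffices. Otherwise
$\Psi>1$, so $\Psi=\kappa/\kappa_*$. Put
\[
 k_1=\sqrt{\frac n{d^2\ell}},\qquad k_2=\frac{n^2}{d^2p\ell},\qquad
 m=\max\Big\{1,\Big\lfloor\min\big\{k_1,\ p/(24n)\big\}\Big\rfloor\Big\}.
\]
In both cases $d\ge s/6$ and $d\ge\sqrt p/16$, we have $k_1\le16\kappa_*$ and
$k_2\le256\kappa_*$. The choice of $m$ gives
\[
 m^3\le Q,\qquad r\ge\frac p{6m}\ge4n,\qquad m\le16\kappa_*,\qquad
 \frac n{d^2m\ell}\le2\max\{k_1,24k_2\}\lesssim\kappa_* .
\]
Hence $\theta=c''\kappa/\kappa_*$ satisfies \eqref{eq:par} for small $c''$, and hypothesis
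(ii) of Lemma~\ref{lem:fano} holds. The second line of \eqref{eq:regret} completes the
proof. \qed

\section{Proof of Proposition~\ref{prop:rws}}\label{app:rws}

Write $M=\hS_{\rm RWS}$. The feasible set $\mathcal C$ of \eqref{eq:rws} is a closed convex
cone. By the optimality conditions there is a symmetric $Z$ with zero diagonal,
$|Z_{ij}|\le1$, and $Z_{ij}=\sign(M_{ij})$ whenever $i\ne j$ and $M_{ij}\ne0$, such that
$\Gamma=S-\lambda Z-M$ satisfies
\[
 \langle\Gamma,M\rangle=0,\qquad\langle\Gamma,W\rangle\le0\quad\text{for all }W\in\mathcal C .
\]
Write $\Gamma=\Gamma_+-\Gamma_-$ for its positive and negative parts, and let $\Pi$ project
onto the range of $\Gamma_+$. Taking $W=\kappa_n\Pi+(I-\Pi)$ gives
$\kappa_n\Tr\Gamma_+\le\Tr\Gamma_-$. So $t=\Tr(M)/p$ satisfies
\begin{equation}\label{eq:trace}
 pt\ge\Tr S+(\kappa_n-1)\Tr\Gamma_+ .
\end{equation}
In particular $M\ne0$, and hence $M\succ0$.

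Let $K=K(M,\Sigma)$. We may assume $K\le\kappa/2$, since otherwise the claim holds. For
some $a>0$ we have $a\Sigma\preceq M\preceq Ka\Sigma$, and taking traces shows $a\le t$.
Thus $M\preceq Kt\Sigma\preceq2KtI$, and
\[
 pt^2\le\|M\|_F^2=\langle S-\lambda Z,M\rangle\le\langle S,M\rangle\le4Ktp .
\]
This gives $t\le4K$ and $\|M\|_F\le4K\sqrt p$. Also $\kappa_n\ge\Cond(M)\ge\kappa/K\ge2$,
so \eqref{eq:trace} implies $\Tr\Gamma_+\le8K^2p/\kappa$.

Consider a block $\{i,j\}$ of $\Sigma$, and let $u_\pm=(e_i\pm e_j)/\sqrt2$. Then
\[
 2M_{ij}=u_+^\top Mu_+-u_-^\top Mu_-\ge a(1-\varrho)(\kappa-K)>0,
\]
so $Z_{ij}=1$. Using $1-\varrho\le2/\kappa$, we get
\[
 \lambda\le u_-^\top(S-\lambda Z)u_-\le u_-^\top Mu_-+u_-^\top\Gamma_+u_-
 \le8K^2/\kappa+u_-^\top\Gamma_+u_- .
\]
Averaging over the $p/2$ blocks gives $\lambda\le24K^2/\kappa$.

Finally, $0\preceq S\preceq M+\Gamma_++\lambda Z$, and $S$ has rank at most $n$. Therefore
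\[
 \frac p{2\sqrt n}\le\|S\|_F\le\|M\|_F+\Tr\Gamma_++\lambda p
 \le4K\sqrt p+\frac{32K^2p}\kappa .
\]
One of the last two terms is at least $p/(4\sqrt n)$, which proves the claim. \qed

\begin{thebibliography}{99}\small

\bibitem[Avella-Medina et~al.(2018)]{ABFL18}
Avella-Medina, M., Battey, H.~S., Fan, J. and Li, Q. (2018). Robust estimation of
high-dimensional covariance and precision matrices. \emph{Biometrika} 105, 271--284.

\bibitem[Bickel and Levina(2004)]{BL04}
Bickel, P.~J. and Levina, E. (2004). Some theory for Fisher's linear discriminant function,
`naive Bayes', and some alternatives when there are many more variables than observations.
\emph{Bernoulli} 10, 989--1010.

\bibitem[Bickel and Levina(2008)]{BL08}
Bickel, P.~J. and Levina, E. (2008). Covariance regularization by thresholding.
\emph{Ann. Statist.} 36, 2577--2604.

\bibitem[Cai and Zhou(2012)]{CZ12}
Cai, T.~T. and Zhou, H.~H. (2012). Optimal rates of convergence for sparse covariance
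matrix estimation. \emph{Ann. Statist.} 40, 2389--2420.

\bibitem[Depersin(2020)]{De20}
Depersin, J. (2020). Robust subgaussian estimation with VC-dimension. arXiv:2004.11734.

\bibitem[Devroye et~al.(1996)]{DGL96}
Devroye, L., Gy\"orfi, L. and Lugosi, G. (1996). \emph{A Probabilistic Theory of Pattern
Recognition}. Springer.

\bibitem[Donoho and Ghorbani(2018)]{DG18}
Donoho, D.~L. and Ghorbani, B. (2018). Optimal covariance estimation for condition number
loss in the spiked model. arXiv:1810.07403.

\bibitem[El~Karoui(2008)]{EK08}
El~Karoui, N. (2008). Operator norm consistent estimation of large-dimensional sparse
covariance matrices. \emph{Ann. Statist.} 36, 2717--2756.

\bibitem[Friedman(2008)]{Fr08}
Friedman, J. (2008). A proof of Alon's second eigenvalue conjecture and related problems.
\emph{Mem. Amer. Math. Soc.} 195, no.~910.

\bibitem[Goldberg and Jerrum(1995)]{GJ95}
Goldberg, P.~W. and Jerrum, M.~R. (1995). Bounding the Vapnik--Chervonenkis dimension of
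concept classes parameterized by real numbers. \emph{Mach. Learn.} 18, 131--148.

\bibitem[H\"ardle et~al.(2022)]{HKPZ22}
H\"ardle, W.~K., Klochkov, Y., Petukhina, A. and Zhivotovskiy, N. (2022). Robustifying
Markowitz. arXiv:2212.13996.

\bibitem[Hoeffding(1963)]{Ho63}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.} 58, 13--30.

\bibitem[Kamath et~al.(2019)]{KLSU19}
Kamath, G., Li, J., Singhal, V. and Ullman, J. (2019). Privately learning high-dimensional
distributions. \emph{Conference on Learning Theory}.

\bibitem[Kapralov et~al.(2017)]{KLMMS17}
Kapralov, M., Lee, Y.~T., Musco, C., Musco, C. and Sidford, A. (2017). Single pass spectral
sparsification in dynamic streams. \emph{SIAM J. Comput.} 46, 456--477.

\bibitem[Ledoit and Wolf(2004)]{LW04}
Ledoit, O. and Wolf, M. (2004). A well-conditioned estimator for large-dimensional
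covariance matrices. \emph{J. Multivariate Anal.} 88, 365--411.

\bibitem[Lee and Lee(2021)]{LL21}
Lee, K. and Lee, J. (2021). Post-processed posteriors for sparse covariances and its
application to global minimum variance portfolio. arXiv:2108.09462.

\bibitem[Li et~al.(2013)]{LMP13}
Li, M., Miller, G.~L. and Peng, R. (2013). Iterative row sampling. \emph{IEEE Symposium on
Foundations of Computer Science}.

\bibitem[Liu et~al.(2014)]{LWZ14}
Liu, H., Wang, L. and Zhao, T. (2014). Sparse covariance matrix estimation with eigenvalue
constraints. \emph{J. Comput. Graph. Statist.} 23, 439--459.

\bibitem[Pisier(1981)]{Pi81}
Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B.~Maurey.
\emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, expos\'e~5. \'Ecole Polytechnique.

\bibitem[Wang and Ma(2025)]{WM25}
Wang, S. and Ma, Z. (2025). Robust and well-conditioned sparse estimation for
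high-dimensional covariance matrices. arXiv:2512.23250.

\bibitem[Warren(1968)]{Wa68}
Warren, H.~E. (1968). Lower bounds for approximation by nonlinear manifolds.
\emph{Trans. Amer. Math. Soc.} 133, 167--178.

\bibitem[Won et~al.(2013)]{WLKR13}
Won, J.-H., Lim, J., Kim, S.-J. and Rajaratnam, B. (2013). Condition-number-regularized
covariance estimation. \emph{J. R. Stat. Soc. Ser. B} 75, 427--450.

\bibitem[Xue et~al.(2012)]{XMZ12}
Xue, L., Ma, S. and Zou, H. (2012). Positive-definite $\ell_1$-penalized estimation of
large covariance matrices. \emph{J. Amer. Statist. Assoc.} 107, 1480--1491.

\end{thebibliography}
\end{document}
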